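\documentclass{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Quantitative Weak Convergence\\ for Discrete Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cheng, Bartlett and Jordan: a contractive Langevin-like chain in $\R^d$ with non-Gaussian, position-dependent noise and step size of order $\epsilon^2/d^7$ comes within $\epsilon$, in $W_2$, of the invariant distribution of its diffusion limit. The proof integrates by parts twice along a curve that interpolates one step of the chain, and then compares both ends of the curve with its time average. It uses fewer hypotheses than the original and loses no logarithmic factor in the step size. The same estimate gives their $\epsilon^2/d^3$ result for homogeneous noise.
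\end{abstract}

\section{Introduction}

Stochastic gradient methods and Langevin samplers both repeat an update of the form
\begin{equation}\label{e:chain}
x_{k+1}=x_k-\delta\nabla U(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k).
\end{equation}
The noise $T_\eta(x)$ is centered, but it may be discrete and its law may change with $x$. Write $\sigma_x^2$ for its covariance matrix. For a small step size $\delta$, one expects the chain to settle near the invariant distribution $p^*$ of
\begin{equation}\label{e:sde}
dx(t)=-\nabla U(x(t))\,dt+\sqrt2\,\sigma_{x(t)}\,dB_t .
\end{equation}
The main theorem of Cheng, Bartlett and Jordan \cite{CBJ} quantifies this.

\begin{theorem}[Informal]
Under smoothness and contraction assumptions, with $\delta$ of order $\epsilon^2/d^7$, the law $p_k$ of $x_k$ satisfies $W_2(p_k,p^*)\le\epsilon$ after $\tilde O(d^7/\epsilon^2)$ steps.
\end{theorem}

The work lies in showing that one step of the chain moves $p^*$ by only $O(\delta^{3/2})$ in $W_2$. We do this as follows. Draw $X\sim p^*$ and consider the parabola
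\[
Y_t=X+\sqrt2\,t\,T_\eta(X)-t^2\nabla U(X),\qquad 0\le t\le\sqrt\delta ,
\]
whose endpoint is one step of \eqref{e:chain}. For a test function $\phi$, the first two derivatives of $\E\phi(Y_t)$ vanish at $t=0$, because the noise is centered and $p^*$ is invariant. Two integrations by parts then bound the variation of $\E\phi(Y_t)$ by $O(\delta^{3/2})\|\nabla\phi\|_{L^2(\nu)}$, where $\nu$ is the law of $Y_t$ at a uniformly random time. Such a bound places both ends of the curve within $O(\delta^{3/2})$ of $\nu$.

Taking $\nu$ rather than $p^*$ as the reference measure is what keeps the proof short, since we never have to compare two densities. We need no expansion of an inverse map or a determinant, no $\chi^2$ estimate, no restriction to a ball and no subgaussian bound. The proof has four lemmas, two of them standard, in place of more than forty in \cite{CBJ}. All four are proved here.

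\section{Related Work}

We keep the first step of \cite{CBJ}, which uses contraction to reduce the problem to a single step started from $p^*$. That reduction is credited there to Zhai \cite{Zhai}. The proof in \cite{CBJ} goes on to expand the density after one step and bound its $\chi^2$ divergence from $p^*$. For homogeneous noise, Talagrand's inequality then gives a $W_2$ bound. For inhomogeneous noise, \cite[Appendix C]{CBJ} uses the inequality $W_2^2\le R^2\,\mathrm{TV}^2$ on a ball of radius $R$. This inequality is false in general: moving a fraction $a$ of a point mass through distance $R$ gives $W_2^2=aR^2$ and $\mathrm{TV}=a$. Our argument avoids that step, so it also closes a gap.

We know of no other proof of the theorem under its original hypotheses. Bonis \cite{Bonis1,Bonis2} bounds $W_2$ between invariant distributions by Stein's method, for reversible diffusions satisfying a curvature condition; neither property is assumed here. Cheng, Yin, Bartlett and Jordan \cite{CYBJ} allow nonconvex potentials and obtain the rate $\delta^{1/8}$ in $W_1$. Ustimenko and Beznosikov \cite{UB} prove $W_2$ bounds for a broad class of chains, with constants that grow with the time horizon. For Gaussian reference measures, close analogues of our one-step bound are the moment-matching asymptotics of Chen and Niles-Weed \cite{CNW} and the convolution inequalities of Paulin and Whalley \cite{PW} and of Fang, Koike and Su \cite{FKS}.

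Both of our tools are known. One is Peyre's comparison of $W_2$ with a weighted $\dot H^{-1}$ norm \cite{Peyre}, which follows in a few lines from the dynamic description of $W_2$ \cite{BB,AGS}. The other is integration by parts through an inverse Jacobian, as in the Malliavin calculus \cite[Section 2.1]{Nualart}. What we add is their combination along the parabola, with the time average as the weight.

\section{Definitions and Assumptions}

In \eqref{e:chain}, the $\eta_k$ are independent copies of a random element $\eta$, independent of $x_0\sim p_0$, and $T_\eta$ maps $\R^d$ to $\R^d$. Let $\Phi_\delta(p)$ be the law after one step from $p$, so that $p_{k+1}=\Phi_\delta(p_k)$. Put $\sigma_x=(\E\,T_\eta(x)T_\eta(x)^T)^{1/2}$. We use the invariance of $p^*$ under \eqref{e:sde} only through the following consequence of It\^o's formula:
\begin{equation}\label{e:stat}
\int\cL\phi\,dp^*=0\quad\text{for all }\phi\in C_c^\infty(\R^d),\qquad
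\cL\phi:=-\nabla U\cdot\nabla\phi+\tr(\sigma_x^2\nabla^2\phi).
\end{equation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The assumptions are numbered as in \cite{CBJ}. They hold for every $x$ and almost every $\eta$, with positive constants $m,L,c_\sigma,\lambda,\theta$.

\begin{assumption}\label{a:U}
$\nabla U(0)=0$, $\ mI\preceq\nabla^2U(x)\preceq LI$, and $|\nabla^3U(x)|\le L$.
\end{assumption}

\begin{assumption}\label{a:mean}
$\E\,T_\eta(x)=0$ and $\sigma_x^2\preceq c_\sigma^2I$.
\end{assumption}

\subsection{Basic Notation}

Set
\[
r=r(x):=1+|x|,\qquad \kappa:=1+4c_\sigma/\sqrt m,\qquad f:=\log p^* ,
\]
where $p^*$ also denotes the density. A \emph{field} is a scalar, vector or matrix valued function of $x$, which may depend on $\eta$. In Section~\ref{s:proof} and Appendix~\ref{s:aux}, $\E$ averages over independent $x\sim p^*$ and $\eta$. For a differentiable field $A$ we use the pointwise quantity
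\[
[A]:=|A|+|\nabla A| .
\]
The product rule gives $[AB]\le[A][B]$ for scalar, inner and matrix products.

\section{Main Results and Discussion}

Theorems~\ref{t:hom} and~\ref{t:inhom} are the theorems with the same numbers in \cite{CBJ}, with explicit constants.

\subsection{Homogeneous Noise}

\begin{assumption}\label{a:hom}
$T_\eta$ does not depend on $x$, $\ |T_\eta|\le\sqrt L$, and $\sigma_x=I$.
\end{assumption}

In this case $p^*\propto e^{-U}$, and we take $c_\sigma=1$.

\begin{theorem}\label{t:hom}
Suppose that Assumptions \ref{a:U}--\ref{a:hom} hold and $\delta\le1/L$. Let $C_1:=1500\,L^{7/2}\kappa^3/m$. Then \eqref{e:chain} has a unique invariant distribution $\hat p$, and for all $p_0$ and $k$,
\[
W_2(\hat p,p^*)\le C_1\sqrt{d^3\delta},\qquad
W_2(p_k,p^*)\le e^{-m\delta k}W_2(p_0,p^*)+C_1\sqrt{d^3\delta}.
\]
In particular, both distances are at most $\epsilon$ if $\delta\le\frac{\epsilon^2}{4C_1^2d^3}$ and $k\ge\frac1{m\delta}\log\frac{2W_2(p_0,p^*)}{\epsilon}$.
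\end{theorem}

\begin{remark}
Assumption~\ref{a:hom} forces $d=\E|T_\eta|^2\le L$, so the power of $L$ matters. Theorem~\ref{t:hom} implies the explicit bound in \cite[Theorem 4]{CBJ}, which has $(L+1)^{9/2}$ in place of $L^{7/2}$ and requires a smaller step size.
\end{remark}

\subsection{Inhomogeneous Noise}

\begin{assumption}\label{a:T}
$|T_\eta(x)|\le\sqrt L\,(1+|x|)$, and $|\nabla^jT_\eta(x)|\le\sqrt L$ for $j=1,2,3$.
\end{assumption}

\begin{assumption}\label{a:contr}
$W_2(\Phi_\delta(p),\Phi_\delta(q))\le e^{-\lambda\delta}W_2(p,q)$ for all distributions $p,q$.
\end{assumption}

\begin{assumption}\label{a:f}
$|\nabla f(x)|\le\theta(1+|x|^2)$ and $|\nabla^2f(x)|\le\theta(1+|x|)$.
\end{assumption}

In \cite{CBJ} it is also assumed that $\nabla T_\eta$ is symmetric and that $|\nabla^3f|\le\theta$. We need neither condition.

\begin{theorem}\label{t:inhom}
Suppose that Assumptions \ref{a:U}, \ref{a:mean} and \ref{a:T}--\ref{a:f} hold. Let
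\[
C_2:=6300\Big(\frac2m+\frac1\lambda\Big)L^{3/2}\kappa^3(1+\theta\kappa^2)^2 .
\]
Then \eqref{e:chain} has a unique invariant distribution $\hat p$, and for all $p_0$ and $k$,
\[
W_2(\hat p,p^*)\le C_2\sqrt{d^7\delta},\qquad
W_2(p_k,p^*)\le e^{-\lambda\delta k}W_2(p_0,p^*)+C_2\sqrt{d^7\delta}.
\]
In particular, for every $\epsilon>0$, both distances are at most $\epsilon$ if $\delta\le\frac{\epsilon^2}{4C_2^2d^7}$ and $k\ge\frac1{\lambda\delta}\log\frac{2W_2(p_0,p^*)}{\epsilon}$.
\end{theorem}

\begin{remark}\label{r:param}
The constant $C_2^2$ is bounded by a polynomial in $L,\theta,1/m,c_\sigma,1/\lambda$. Taking $\delta$ at its threshold gives the iteration count of \cite{CBJ}, here equal to $\frac{4C_2^2}{\lambda}\frac{d^7}{\epsilon^2}\log\frac{2W_2(p_0,p^*)}{\epsilon}$. The step size condition printed in \cite[Theorem 3]{CBJ} lists only $1/m,L,\theta$, whereas its proof and its explicit form \cite[Theorem 5]{CBJ} involve all five parameters. Appendix~\ref{s:example} shows that the shorter list cannot suffice.
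\end{remark}

\section{Proof of Main Theorems}\label{s:proof}

Suppose that $\Phi_\delta$ contracts $W_2$ by a factor $\gamma<1$, and let $\Delta:=W_2(\Phi_\delta(p^*),p^*)$. The triangle inequality gives $W_2(p_{k+1},p^*)\le\gamma W_2(p_k,p^*)+\Delta$. Hence
\begin{equation}\label{e:reduce}
W_2(p_k,p^*)\le\gamma^kW_2(p_0,p^*)+\frac{\Delta}{1-\gamma},\qquad
W_2(\hat p,p^*)\le\frac{\Delta}{1-\gamma}.
\end{equation}
Here $\hat p$ is given by Banach's fixed point theorem on the laws with finite second moment, which $\Phi_\delta$ preserves. The chain converges in law to $\hat p$ from every starting point, so it has no other invariant distribution.

It remains to bound $\Delta$. For vector fields $w$ and $A$, define
\[
\Gamma(w,A):=-(\nabla A)w-(\dv w+w\cdot\nabla f)A,
\qquad\text{that is,}\qquad
\Gamma(w,A)_i=-\frac{\dv(p^*A_iw)}{p^*}.
\]
This expression is bilinear. Since $|\dv w|\le d\,|\nabla w|$, it satisfies
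\begin{equation}\label{e:Gamma}
|\Gamma(w,A)|\le b\,[w][A],\qquad b:=d+|\nabla f| .
\end{equation}
Put $V:=\sqrt2\,T_\eta$. Assumptions \ref{a:U} and \ref{a:T} give
\begin{equation}\label{e:basic}
[V]\le3\sqrt L\,r,\qquad[\nabla V]\le3\sqrt L,\qquad[\nabla U]\le Lr,\qquad[\nabla^2U]\le2L .
\end{equation}

\begin{lemma}\label{l:step}
Under Assumptions \ref{a:U}, \ref{a:mean}, \ref{a:T} and \ref{a:f}, let
\[
A_0:=\Gamma(V,V)-2\nabla U,\qquad H:=\sqrt L\,b\,r\,(Lr+[A_0]),\qquad K:=(\E H^2)^{1/2}.
\]
Then $\Delta\le300K\delta^{3/2}$ for every $\delta>0$.
\end{lemma}

We prove the lemma in Section~\ref{s:step}. To deduce the theorems from it, we estimate $K$ using the moment bound of Lemma~\ref{l:moment}:
\begin{equation}\label{e:moment}
(\E\,r^{2j})^{1/2}\le(\kappa\sqrt d)^j,\qquad 1\le j\le7 .
\end{equation}

\subsection{Proof of Results for Homogeneous Diffusion}

\begin{proof}[Proof of Theorem~\ref{t:hom}]
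Here $V$ is constant in $x$ and $\nabla f=-\nabla U$, so Assumptions \ref{a:T} and \ref{a:f} hold, with $\theta=L$. Also $A_0=(V\cdot\nabla U)V-2\nabla U$, so $[A_0]\le2L^2r+2Lr$. Since $1\le d\le L$, we have $b\le Lr$ and $H\le5L^{7/2}r^3$. Thus $K\le5L^{7/2}\kappa^3d^{3/2}$.

For $\delta\le1/L$, the map $x\mapsto x-\delta\nabla U(x)$ is $(1-m\delta)$-Lipschitz. Driving two chains with the same noise shows that we may take $\gamma=1-m\delta$. Now apply \eqref{e:reduce} and Lemma~\ref{l:step}.
\end{proof}

\subsection{Proof of Results for Inhomogeneous Diffusion}

\begin{proof}[Proof of Theorem~\ref{t:inhom}]
Assumption~\ref{a:f} gives $b\le d+\theta r^2$ and $[\nabla f]\le2\theta r^2$. By \eqref{e:basic},
\begin{align*}
Lr+[A_0]&\le3Lr+(1+d)[\nabla V][V]+[\nabla f][V]^2\\
&\le(12+9d)Lr+18\theta Lr^4\ \le\ 21Lr^2(d+\theta r^2).
\end{align*}
So $H\le21L^{3/2}r^3(d+\theta r^2)^2$. Expanding the square and using \eqref{e:moment},
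\[
K\le21L^{3/2}\kappa^3(1+\theta\kappa^2)^2d^{7/2}.
\]
Take $\gamma=e^{-\lambda\delta}\le1/(1+\lambda\delta)$, so that $\delta/(1-\gamma)\le\delta+1/\lambda$. Assumption~\ref{a:contr} itself forces $\delta\le2/m$: applying it to point masses at $x$ and $0$ and comparing means gives $(m\delta-1)|x|\le|x-\delta\nabla U(x)|\le|x|$. Now apply \eqref{e:reduce} and Lemma~\ref{l:step}.
\end{proof}

\subsection{Proof of the One-Step Bound}\label{s:step}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Let $\tau:=\sqrt\delta$. For $0\le t\le\tau$, let $\mu_t$ be the law of
\[
Y_t:=x+tV-t^2\nabla U ,
\]
so that $\mu_0=p^*$ and $\mu_\tau=\Phi_\delta(p^*)$. We have $|Y_t-x|\le(t\sqrt{2L}+t^2L)r$. If $\tau\sqrt L>1/8$, this gives $|Y_\tau-x|\le100\tau^3L^{3/2}r\le100\tau^3H$, which proves the lemma. So assume $\tau\sqrt L\le1/8$. Then $|Y_t-x|\le r/2$, and therefore $|Y_t|\ge(|x|-1)/2$.

\emph{Step 1: the velocity.} Let
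\[
v_t:=\partial_tY_t=V-2t\nabla U,\qquad J_t:=\nabla Y_t=I+t\nabla V-t^2\nabla^2U .
\]
By \eqref{e:basic}, $[J_t-I]\le4t\sqrt L\le1/2$, so we can define $w_t:=J_t^{-1}v_t$. The identity $w_t-v_t=(I-J_t)w_t$ gives $[w_t-v_t]\le4t\sqrt L\,[w_t]$, and hence $[w_t]\le2[v_t]$. Using \eqref{e:basic} again, we obtain in turn
\begin{equation}\label{e:vw}
[v_t-V]\le2tLr,\qquad[v_t]\le4\sqrt L\,r,\qquad[w_t]\le8\sqrt L\,r,\qquad[w_t-V]\le34tLr .
\end{equation}

\emph{Step 2: integration by parts.} Fix $\phi\in C_c^\infty(\R^d)$, and write $\br{A}_t:=\E\big(\nabla\phi(Y_t)\cdot A\big)$ for a vector field $A$. Because $v_t=J_tw_t$, the chain rule gives
\[
\partial_t\big(h(Y_t)\big)=w_t\cdot\nabla_x\big(h(Y_t)\big)
\]
for every smooth $h$. Take $h=\partial_i\phi$, multiply by $p^*A_i$, integrate by parts in $x$, sum over $i$ and average over $\eta$. For each of the fields $A=V$, $\nabla U$ and $A_0$, none of which depends on $t$, this yields
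\begin{equation}\label{e:ibp}
\frac{d}{dt}\br{A}_t=\br{\Gamma(w_t,A)}_t .
\end{equation}
There are no boundary terms or integrability issues. Indeed, $\phi(Y_t)$ vanishes for $x$ outside a ball that does not depend on $t$ or $\eta$, and on this ball $[p^*]$, $[A]$ and $[w_t]$ are uniformly bounded.

\emph{Step 3: two vanishing derivatives.} Let $g(t):=\E\phi(Y_t)$. Differentiating directly, and using Assumption~\ref{a:mean} and \eqref{e:stat},
\[
g'(0)=\E(\nabla\phi\cdot V)=0,\qquad
g''(0)=\E\big(V^T\nabla^2\phi\,V-2\nabla U\cdot\nabla\phi\big)=2\int\cL\phi\,dp^*=0 .
\]
On the other hand, $g'(t)=\br{V}_t-2t\br{\nabla U}_t$. So \eqref{e:ibp} gives
\[
g''(t)=\br{A_t}_t,\qquad A_t:=\Gamma(w_t,v_t)-2\nabla U .
\]
This agrees with the definition of $A_0$, since $w_0=v_0=V$. In particular $\br{A_0}_0=0$, and a second use of \eqref{e:ibp} gives
\begin{equation}\label{e:key}
g''(t)=\br{A_t-A_0}_t+\int_0^t\br{\Gamma(w_s,A_0)}_s\,ds .
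\end{equation}
By bilinearity, $A_t-A_0=\Gamma(w_t-V,v_t)+\Gamma(V,v_t-V)$. Hence \eqref{e:Gamma}, \eqref{e:basic} and \eqref{e:vw} imply
\[
|A_t-A_0|\le(34\cdot4+3\cdot2)\,t\,bL^{3/2}r^2\le142\tau H,\qquad|\Gamma(w_s,A_0)|\le8H .
\]

\emph{Step 4: averaging over time.} Let $N(t):=\|\nabla\phi\|_{L^2(\mu_t)}$ and $\nu:=\frac1\tau\int_0^\tau\mu_t\,dt$. The Cauchy--Schwarz inequality in \eqref{e:key} gives $|g''(t)|\le142\tau KN(t)+8K\int_0^\tau N(s)\,ds$. Since $g'(0)=0$,
\[
\sup_{[0,\tau]}|g'|\le150K\tau\int_0^\tau N(s)\,ds
\le150K\tau^2\Big(\frac1\tau\int_0^\tau N(s)^2ds\Big)^{1/2}
=150K\tau^2\,\|\nabla\phi\|_{L^2(\nu)} .
\]
Lemma~\ref{l:avg} below now gives $W_2(\mu_0,\mu_\tau)\le300K\tau^3$.
\end{proof}

\begin{lemma}\label{l:avg}
Let $(\mu_t)_{0\le t\le\tau}$ be laws with bounded second moments, and let $\nu:=\frac1\tau\int_0^\tau\mu_t\,dt$. Suppose that for each $\phi\in C_c^\infty(\R^d)$, the function $g(t)=\int\phi\,d\mu_t$ is Lipschitz with constant $\Lambda\|\nabla\phi\|_{L^2(\nu)}$. Then $W_2(\mu_0,\mu_\tau)\le2\Lambda\tau$.
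\end{lemma}

\begin{proof}
The integral $\int\phi\,d\nu$ is the average of $g$ over $[0,\tau]$. It therefore differs from each of $g(0)$ and $g(\tau)$ by at most $\frac12\Lambda\tau\|\nabla\phi\|_{L^2(\nu)}$. By Peyre's inequality (Lemma~\ref{l:peyre}), both $W_2(\mu_0,\nu)$ and $W_2(\mu_\tau,\nu)$ are at most $\Lambda\tau$.
\end{proof}

\section{Conclusion and Future Directions}

Both theorems follow from the identity \eqref{e:key} and a moment bound. The one-step estimate uses no reversibility, no lower bound on $\sigma_x$ and no functional inequality for $p^*$. Strong convexity enters only through the moments and the contraction.

The exponent in $d^7$ comes from a term of size $|V|^3|\nabla f|^2=O(r^7)$, with $r$ of order $\sqrt d$. We do not claim that it is optimal, and better bounds on $V$ or $\nabla f$ can be inserted directly into \eqref{e:key}. It would be interesting to know whether the rate $\sqrt\delta$ survives without Assumption~\ref{a:f}, the only hypothesis placed on the unknown density $p^*$.

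\appendix

\section{Auxiliary Lemmas for Section~\ref{s:proof}}\label{s:aux}

Both lemmas here are standard. The first is \cite[Theorem 1]{Peyre}; we repeat Peyre's argument to confirm that compactly supported test functions suffice. It rests on the following textbook fact \cite[Theorem 8.3.1]{AGS}. If a weakly continuous curve $(\nu_s)_{0\le s\le1}$ of laws with finite second moments solves $\partial_s\nu_s+\dv(u_s\nu_s)=0$ in the sense of distributions, for a Borel vector field $u_s(x)$, then $W_2(\nu_0,\nu_1)\le\int_0^1\|u_s\|_{L^2(\nu_s)}\,ds$.

\begin{lemma}[Peyre]\label{l:peyre}
Let $\mu,\nu$ be laws with finite second moments. If $|\int\phi\,d(\mu-\nu)|\le a\|\nabla\phi\|_{L^2(\nu)}$ for all $\phi\in C_c^\infty(\R^d)$, then $W_2(\mu,\nu)\le2a$.
\end{lemma}

\begin{proof}
By the Riesz representation theorem, there is a vector field $u$ with $\|u\|_{L^2(\nu)}\le a$ and $\int\phi\,d(\mu-\nu)=\int\nabla\phi\cdot u\,d\nu$ for all such $\phi$. Let $\nu_s:=(1-s)\nu+s\mu$, and for $s<1$ let $h_s:=d\nu/d\nu_s\le1/(1-s)$. Then $u_s:=h_su$ solves the equation above, and $\int|u_s|^2d\nu_s=\int h_s|u|^2d\nu\le a^2/(1-s)$. So $W_2(\mu,\nu)\le\int_0^1a(1-s)^{-1/2}ds=2a$.
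\end{proof}

\begin{lemma}\label{l:moment}
Under Assumptions \ref{a:U} and \ref{a:mean}, $(\E\,r^{14})^{1/14}\le\kappa\sqrt d$. In particular, \eqref{e:moment} holds.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_n:=\chi(|x|^2/n)$ and $\phi(x):=-\int_{|x|^2}^\infty s^6\chi(s/n)\,ds$, so that $\phi\in C_c^\infty(\R^d)$. From $x\cdot\nabla U\ge m|x|^2$, $\ 0\preceq\sigma_x^2\preceq c_\sigma^2I$ and $\chi'\le0$, we get
\[
\cL\phi\le2m\chi_n\big(M|x|^{12}-|x|^{14}\big),\qquad M:=c_\sigma^2(d+12)/m .
\]
By \eqref{e:stat} and H\"older's inequality,
\[
\E\big(\chi_n|x|^{14}\big)\le M\,\E\big(\chi_n|x|^{12}\big)\le M\big(\E(\chi_n|x|^{14})\big)^{6/7}.
\]
So $\E(\chi_n|x|^{14})\le M^7$. Letting $n\to\infty$ gives $(\E\,r^{14})^{1/14}\le1+\sqrt M\le\kappa\sqrt d$.
\end{proof}

\section{The Parameters in the Step Size Condition}\label{s:example}

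This appendix supports Remark~\ref{r:param} and is not used in the proofs above. We show that no step size condition involving only $\epsilon,d,m,L,\theta$ can ensure $W_2(\hat p,p^*)\le\epsilon$.

Let $d=1$, $U(x)=x^2/2$, $0<\delta\le1/2$ and $n\ge1$. With $\eta$ a uniform random sign, put
\[
T_\eta(x):=\eta\,\sigma(x),\qquad\sigma:=\frac{\alpha n\rho}{n+\rho},\qquad\rho:=\sqrt{1+x^2},\qquad\alpha:=\sqrt{1-\delta}.
\]
The invariant density solves $(\sigma^2p^*)'=-xp^*$, so
\[
f'=-\frac1{\alpha^2}\Big(\frac{x}{\rho^2}+\frac{2x}{n\rho}+\frac{x}{n^2}\Big)-\frac{2\rho'}{\rho}+\frac{2\rho'}{n+\rho}.
\]
Since $\rho\ge1$ and $\rho',\rho'',\rho'''$ are bounded, Assumptions \ref{a:U}, \ref{a:T} and \ref{a:f} hold with $m=1$ and absolute constants $L,\theta$. So do the two extra conditions of \cite{CBJ}. Assumption~\ref{a:mean} holds with $c_\sigma=n$. As $|\sigma'|\le\alpha$, a step with shared noise multiplies mean squared distances by at most $(1-\delta)^2+2\delta\alpha^2=1-\delta^2$. Thus Assumption~\ref{a:contr} holds with $\lambda=\delta/2$.

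Stationarity applied to $x^2$ gives $\int x^2dp^*=\int\sigma^2dp^*\le\alpha^2(1+\int x^2dp^*)$, so $\int x^2dp^*\le\alpha^2/\delta$. Now let $S_n:=(\int x^2d\hat p)^{1/2}$ and start the chain at $x_0=0$. By contraction,
\[
(\E x_k^2)^{1/2}\le S_n+W_2(p_k,\hat p)\le\big(1+(1-\delta^2)^{k/2}\big)S_n .
\]
For fixed $k$, as $n\to\infty$ we have $\sigma\to\alpha\rho$ and $\E x_k^2\to a_k$, where $a_0=0$ and $a_{k+1}=(1-\delta^2)a_k+2\delta\alpha^2$. Since $a_k\to2\alpha^2/\delta$, we get $\liminf_nS_n\ge\alpha\sqrt{2/\delta}$. Therefore
\[
\liminf_{n\to\infty}W_2(\hat p,p^*)\ge(\sqrt2-1)\sqrt{(1-\delta)/\delta},
\]
which is unbounded as $\delta\to0$ although $d,m,L,\theta$ stay fixed.

\end{document}
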